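# A Direct Variance Analysis of Hutch++ in Generative Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Divergence-based likelihoods require the trace of a Jacobian at every step of an integration. Liu, Du, Deng and Zhang estimate these traces with Hutch++ and share one QR decomposition among several steps. Their main theorem says that the estimator stays unbiased and keeps an $\mathcal O(m^{-2})$ variance, up to a drift term. Its proof rests on the Halko–Martinsson–Tropp theorem for the randomized SVD and on a bound for the spectral tail. We replace both by one elementary lemma, which examines the sketch in a single direction and needs only the mean of an inverse chi-square variable. The proof is self-contained and recovers the stated constants. A separate short computation shows that the exact worst-case variance of Hutch++ is $\frac{9}{2m^2}\mathrm{Tr}^2(\mathbf A)$.

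## 1 Introduction

Continuous normalizing flows (Chen et al., 2018; Grathwohl et al., 2019) evaluate a likelihood by integrating the trace of a Jacobian. With $m$ matrix-vector products, the estimator of Hutchinson (1989) has variance of order $1/m$. Hutch++ (Meyer et al., 2021) improves this to $1/m^2$ for positive semidefinite (PSD) matrices, at the price of a QR decomposition.

Liu et al. (2025) lower that price by computing the decomposition for a matrix $\mathbf A$ and reusing it for nearby matrices $\widetilde{\mathbf A}$ during $L_s$ steps of size $\eta$. Their main result, Proposition 5.4, states that the resulting estimator is unbiased and has variance at most

$$
\frac{36}{m(m-3)}\mathrm{Tr}^2(\mathbf A)+\frac1m\,\mathcal O\big((L_s-1)^2\eta^2\big). \tag{1}
$$

The difficulty is to bound the part of $\mathbf A$ that the sketch misses. The existing proof compares it with the error of the best rank-$k$ approximation, using Theorem 10.5 of Halko et al. (2011). That theorem in turn needs a deterministic bound for a partitioned SVD and the mean of an inverse Wishart matrix. A second lemma compares the rank-$k$ error with the trace, and $k$ is then balanced against an oversampling parameter.

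No rank appears in (1), and none is needed to prove it. We show that the expected residual of the sketch is small in every fixed direction, and then sum over directions. This note makes three contributions:

- We prove (1) from first principles, without a target rank, a spectral tail bound, a pseudoinverse or a Wishart matrix.
- We recover the Hutch++ bound and the likelihood bound of Liu et al. (their Lemma 5.2 and Proposition 5.5), with the same constants.
- Independently of the main proof, we determine the optimal constant in the variance of Hutch++.

## 2 Related Works

**Variance of Hutch++.** The argument of Liu et al. (2025) follows Theorem 10 of Meyer et al. (2021), which combines Halko et al. (2011) with a tail bound of Gilbert et al. (2007). The variance bounds of Epperly et al. (2024) also pass through the best rank-$k$ error. Epperly and Webber (2026) found the sharp form of the randomized SVD bound relative to that error. Closest in spirit is Chen et al. (2026), who prove an $\mathcal O(m^{-2})$ variance without a target rank. Their result concerns a different estimator, Hutch#, which uses no projection and needs products with a factor of the PSD matrix.

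**Sketched Projections.** The matrix $N$ in our proof is the Nyström residual, written in its standard projector form (Gittens and Mahoney, 2016). Persson et al. (2022) used it for trace estimation. Splitting a Gaussian sketch into two independent blocks is the device of Halko et al. (2011). We use only its one-dimensional case, but apply it in every direction. Dereziński et al. (2020) and Dereziński and Rebrova (2022) obtained related spectral bounds on expected sketched projections, using rank-one updates and concentration inequalities. For the optimal constant we integrate a resolvent by parts, a standard method in random matrix theory (Pastur and Shcherbina, 2011).

## 3 Preliminaries

### 3.1 Hutchinson Trace Estimator

For $\mathbf B\in\mathbb R^{D\times D}$, let

$$
H_s(\mathbf B)=\frac1s\sum_{j=1}^s \mathbf v_j^\top\mathbf B\,\mathbf v_j .
$$

The entries of the probes $\mathbf v_j$ are independent, with mean $0$, variance $1$ and fourth moment at most $3$. This covers Gaussian probes and random signs.

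### 3.2 Hutch++ with a Shared Basis

Let $m=3s$ for an integer $s\ge2$. As in the proof of Liu et al., the sketch $S\in\mathbb R^{D\times s}$ has independent standard Gaussian entries and is independent of the probes. Let $Q=\mathrm{QR}(\mathbf AS)$ and $P^\perp=I-QQ^\top$. Our upper bounds use only that $P^\perp$ is an orthogonal projector, determined by $S$, such that

$$
P^\perp\mathbf AS=0. \tag{2}
$$

In particular, $\mathbf AS$ may be rank deficient. For a fixed matrix $\widetilde{\mathbf A}$, the *approximate Hutch++ estimator* is

$$
\widetilde H_m^{++}(\widetilde{\mathbf A})=\mathrm{Tr}(Q^\top\widetilde{\mathbf A}Q)+H_s(P^\perp\widetilde{\mathbf A}P^\perp).
$$

Taking $\widetilde{\mathbf A}=\mathbf A$ gives the usual estimator $H_m^{++}(\mathbf A)$.

### 3.3 Likelihood in Neural ODE

Fix a trajectory of $\dot{\mathbf z}=f(\mathbf z,t;\theta)$ on $[0,T]$, with continuous Jacobian $\mathbf J(t)=\partial f/\partial\mathbf z(t)$. Then

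$$
\log p_\theta(\mathbf z(t))=\log q(\mathbf z(0))-\int_0^t\mathrm{Tr}\,\mathbf J(t')\,dt'.
$$

The basis is refreshed on a fixed schedule, and $\tau(t)$ denotes the latest refresh time. Define $\log\tilde p_\theta(t)$ by replacing the integrand with $\widetilde H_m^{++}(\mathbf J(t'))$, computed with $Q=\mathrm{QR}(\mathbf J(\tau(t'))S)$. The same sketch and probes may be used at all times.

## 4 Theoretical Analysis

All statements in this section are proved in the supplementary materials below.

### 4.1 Two Basic Estimates

The first estimate is classical.

**Lemma 4.1** (Hutchinson, 1989). *For every square matrix $\mathbf B$,*

$$
\mathbb E[H_s(\mathbf B)]=\mathrm{Tr}(\mathbf B),\qquad \mathrm{Var}[H_s(\mathbf B)]\le\frac2s\|\mathbf B\|_F^2 .
$$

*Equality holds if $\mathbf B$ is symmetric and the probes are Gaussian.*

The second takes the place of the low-rank approximation theory.

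**Lemma 4.2.** *If $\mathbf A$ is symmetric PSD and $P^\perp$ is an orthogonal projector satisfying (2), then*

$$
\mathbb E\|P^\perp\mathbf A\|_F^2\le\frac{\mathrm{Tr}^2(\mathbf A)}{s-1}.
$$

The idea is as follows. For any unit vector $u$, the range of $S$ contains a vector $ru+w$, where $r^2\sim\chi_s^2$ and $w$ is standard Gaussian noise orthogonal to $u$. The Nyström residual vanishes on this vector. Its quadratic form at $u$ is therefore $1/r^2$ times its value at $w$, and the latter has mean at most $\mathrm{Tr}(\mathbf A)$.

### 4.2 Error Analysis for a Shared Basis

The two lemmas give the main theorem, with an explicit drift term.

**Proposition 4.3** (Liu et al., 2025, Proposition 5.4 and Lemma 5.2). *Let $\mathbf A$ be symmetric PSD and let $\widetilde{\mathbf A}$ be any matrix of the same size. Then*

$$
\mathbb E[\widetilde H_m^{++}(\widetilde{\mathbf A})]=\mathrm{Tr}(\widetilde{\mathbf A}),\qquad
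\mathrm{Var}[\widetilde H_m^{++}(\widetilde{\mathbf A})]\le\frac{36}{m(m-3)}\mathrm{Tr}^2(\mathbf A)+\frac{12}{m}\|\widetilde{\mathbf A}-\mathbf A\|_F^2 .
$$

*Moreover,*

$$
\mathrm{Var}[H_m^{++}(\mathbf A)]\le\frac{18}{m(m-3)}\mathrm{Tr}^2(\mathbf A).
$$

*For an arbitrary square $\mathbf A$, the same statements hold with the nuclear norm $\|\mathbf A\|_*$ in place of $\mathrm{Tr}(\mathbf A)$ in the variance bounds.*

Under the smoothness assumption $\|\widetilde{\mathbf A}-\mathbf A\|_F=\mathcal O((L_s-1)\eta)$, this is (1).

Liu et al. describe smoothness through the difference of the traces, but their proof uses the Frobenius norm of the perturbation. Closeness of the traces alone would not suffice. For example, take $s\ge4$, $D=s+1$, Gaussian probes, $\mathbf A=\mathrm{diag}(\frac1s,\dots,\frac1s,0)$ and $\widetilde{\mathbf A}=\mathrm{diag}(0,\dots,0,1)$. The traces agree, yet the variance is $\frac2s>\frac{36}{m(m-3)}$.

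### 4.3 Error Propagation in the Likelihood

Integrating Proposition 4.3 along the trajectory controls the log-likelihood.

**Proposition 4.4** (Liu et al., 2025, Proposition 5.5). *Suppose that $\mathbf J$ is symmetric PSD at the refresh times. Let $M=\max_t|\mathrm{Tr}\,\mathbf J(t)|$ and $\Delta=\sup_t\|\mathbf J(t)-\mathbf J(\tau(t))\|_F$. For every $t\in[0,T]$,*

$$
\mathbb E[\log\tilde p_\theta(t)]=\log p_\theta(\mathbf z(t)),\qquad
\mathrm{Var}[\log\tilde p_\theta(t)]\le T^2\left[\frac{36M^2}{m(m-3)}+\frac{12\Delta^2}{m}\right].
$$

Setting $\Delta=\mathcal O((L_s-1)\eta)$ gives the original statement.

### 4.4 The Optimal Constant

The next result is not needed for anything above. It improves the constants $18$ and $36$ by a factor of four. We have not found it in the literature.

**Proposition 4.5.** *In the setting of Lemma 4.2, $\mathbb E\|P^\perp\mathbf A\|_F^2\le\frac{1}{4s}\mathrm{Tr}^2(\mathbf A)$. Consequently,*

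$$
\mathrm{Var}[H_m^{++}(\mathbf A)]\le\frac{9}{2m^2}\mathrm{Tr}^2(\mathbf A),\qquad
\mathrm{Var}[\widetilde H_m^{++}(\widetilde{\mathbf A})]\le\frac{9}{m^2}\mathrm{Tr}^2(\mathbf A)+\frac{12}{m}\|\widetilde{\mathbf A}-\mathbf A\|_F^2 .
$$

*With Gaussian probes, the bound for $H_m^{++}$ is an equality when $\mathbf A$ is an orthogonal projector of rank $2s$.*

## 5 Conclusions

The variance guarantees for Hutch++, with a fresh or a shared basis, follow from a Gaussian computation in a single direction. Low-rank approximation theory remains useful for bounds that improve with spectral decay, and for the high-probability guarantee of Meyer et al. (2021). Neither is needed for (1), and we do not reprove them.

---

# Supplementary Materials

## A Proofs for Theoretical Analysis

Sections A.1–A.3 form the complete proof of the main theorem.

### A.1 Proof of Lemma 4.1

For a single probe $\mathbf v$,

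$$
\mathbf v^\top\mathbf B\mathbf v-\mathrm{Tr}(\mathbf B)=\sum_iB_{ii}(v_i^2-1)+\sum_{i<j}(B_{ij}+B_{ji})v_iv_j .
$$

The summands are centered and uncorrelated, so the variance is at most

$$
2\sum_iB_{ii}^2+\sum_{i<j}(B_{ij}+B_{ji})^2\le2\|\mathbf B\|_F^2 .
$$

Both bounds are equalities for Gaussian $\mathbf v$ and symmetric $\mathbf B$. Averaging $s$ independent probes divides the variance by $s$. ∎

### A.2 Proof of Lemma 4.2

Let $\Pi$ be the orthogonal projector onto $\mathrm{range}(\mathbf A^{1/2}S)^\perp$, and put $N=\mathbf A^{1/2}\Pi\mathbf A^{1/2}$. Then $0\preceq N\preceq\mathbf A$ and $NS=0$. The columns of $\mathbf A-N=\mathbf A^{1/2}(I-\Pi)\mathbf A^{1/2}$ lie in $\mathrm{range}(\mathbf AS)$, so (2) gives

$$
\|P^\perp\mathbf A\|_F^2=\|P^\perp N\|_F^2\le\mathrm{Tr}(N^2)\le\mathrm{Tr}(\mathbf AN).
$$

It therefore suffices to show that $\mathbb E[N]\preceq\frac{\mathrm{Tr}(\mathbf A)}{s-1}I$.

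Fix a unit vector $u$, and set

$$
x=S^\top u,\qquad r=\|x\|,\qquad w=(I-uu^\top)Sx/r .
$$

Since $Sx/r=ru+w$ and $NS=0$, we have $r^2\,u^\top Nu=w^\top Nw$. Hence

$$
(1+r^2)\,u^\top Nu=u^\top Nu+w^\top Nw\le u^\top\mathbf Au+w^\top\mathbf Aw. \tag{3}
$$

The Gaussian matrix $(I-uu^\top)S$ is independent of $x\sim\mathcal N(0,I_s)$. Given $x$, the vector $w$ thus has law $\mathcal N(0,I-uu^\top)$, and the right side of (3) has conditional mean exactly $\mathrm{Tr}(\mathbf A)$. Therefore

$$
\mathbb E[u^\top Nu]\le\mathrm{Tr}(\mathbf A)\,\mathbb E\frac1{1+\chi_s^2}\le\mathrm{Tr}(\mathbf A)\,\mathbb E\frac1{\chi_{s+1}^2}=\frac{\mathrm{Tr}(\mathbf A)}{s-1}.
$$

The second step is Jensen's inequality, because $1$ is the mean of an independent $\chi_1^2$ variable. The last step is the scalar identity $\mathbb E[1/\chi_n^2]=\frac{\Gamma(n/2-1)}{2\Gamma(n/2)}=\frac1{n-2}$, valid for $n\ge3$. ∎

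### A.3 Proof of Proposition 4.3

By Lemma 4.1, the mean of the estimator given $S$ is

$$
\mathrm{Tr}(QQ^\top\widetilde{\mathbf A})+\mathrm{Tr}(P^\perp\widetilde{\mathbf A})=\mathrm{Tr}(\widetilde{\mathbf A}).
$$

So the estimator is unbiased, and its variance equals the mean of its conditional variance. Using Lemma 4.1 again,

$$
\mathrm{Var}[\widetilde H_m^{++}(\widetilde{\mathbf A})]\le\frac2s\,\mathbb E\|P^\perp\widetilde{\mathbf A}\|_F^2\le\frac4s\,\mathbb E\|P^\perp\mathbf A\|_F^2+\frac4s\|\widetilde{\mathbf A}-\mathbf A\|_F^2 . \tag{4}
$$

Now apply Lemma 4.2 and substitute $s=m/3$. When $\widetilde{\mathbf A}=\mathbf A$, the first inequality in (4) gives the constant $18$.

For a general square matrix, write $\mathbf A=U\mathbf B$ with $U$ orthogonal and $\mathbf B$ symmetric PSD. The projector $U^\top P^\perp U$ annihilates $\mathbf BS$, and $\|P^\perp\mathbf A\|_F=\|U^\top P^\perp U\mathbf B\|_F$. Apply Lemma 4.2 to $\mathbf B$, whose trace is $\|\mathbf A\|_*$. ∎

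### A.4 Proof of Proposition 4.4

Let $\xi(t)=\widetilde H_m^{++}(\mathbf J(t))-\mathrm{Tr}\,\mathbf J(t)$, and let $V$ be the bracket in the statement. Proposition 4.3 gives $\mathbb E[\xi(t)]=0$ and $\mathbb E[\xi(t)^2]\le V$. The error of the log-likelihood is $-\int_0^t\xi(t')\,dt'$, which has mean zero by Fubini's theorem. By the Cauchy–Schwarz inequality,

$$
\mathbb E\Big(\int_0^t\xi(t')\,dt'\Big)^2\le t\int_0^t\mathbb E[\xi(t')^2]\,dt'\le T^2V .
$$

No independence between different times is used. ∎

### A.5 Proof of Proposition 4.5

For $\rho>0$, replace the residual of Section A.2 by the smooth version

$$
N=\mathbf A^{1/2}\big(I+\rho\,\mathbf A^{1/2}SS^\top\mathbf A^{1/2}\big)^{-1}\mathbf A^{1/2},\qquad C=\mathbf A-N=\rho\,\mathbf ASS^\top N .
$$

Both $N$ and $C$ are PSD. By (2) we have $P^\perp C=0$, so $\|P^\perp\mathbf A\|_F^2\le\mathrm{Tr}(N^2)$.

Let $g$ be a column of $S$. Differentiating the inverse gives

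$$
\frac{\partial N}{\partial g_i}=-\rho\,N(e_ig^\top+ge_i^\top)N .
$$

Since $0\preceq N\preceq\mathbf A$, the smooth field $F=N\mathbf Ag$ and its first derivatives grow at most polynomially in $S$. We may therefore apply Gaussian integration by parts, $\mathbb E[g_iF_i]=\mathbb E[\partial F_i/\partial g_i]$. Summing over $i$ yields

$$
\mathbb E[g^\top N\mathbf Ag]=\mathbb E\big[\mathrm{Tr}(N\mathbf A)-\rho\,\mathrm{Tr}(N)\,g^\top N\mathbf Ag-\rho\,g^\top N^2\mathbf Ag\big].
$$

Now sum over the $s$ columns. The formula for $C$ gives $\rho\sum_g g^\top N\mathbf Ag=\mathrm{Tr}(C)$ and $\rho\sum_g g^\top N^2\mathbf Ag=\mathrm{Tr}(NC)$. Substituting $\mathbf A=N+C$ in $\mathrm{Tr}(N\mathbf A)$, we obtain

$$
\mathbb E\big[s\,\mathrm{Tr}(N^2)+(s-1)\mathrm{Tr}(NC)\big]=\mathbb E\big[\mathrm{Tr}(N)\,\mathrm{Tr}(C)\big]+\frac1\rho\,\mathbb E[\mathrm{Tr}(C)].
$$

Here $\mathrm{Tr}(NC)\ge0$, and the nonnegative numbers $\mathrm{Tr}(N)$ and $\mathrm{Tr}(C)$ sum to $\mathrm{Tr}(\mathbf A)$. Hence

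$$
s\,\mathbb E\|P^\perp\mathbf A\|_F^2\le\frac14\mathrm{Tr}^2(\mathbf A)+\frac1\rho\mathrm{Tr}(\mathbf A).
$$

The left side does not depend on $\rho$, so letting $\rho\to\infty$ proves the first claim. The two variance bounds follow from (4).

Finally, let $\mathbf A$ be an orthogonal projector of rank $2s$. Almost surely, $Q$ spans an $s$-dimensional subspace of its range, so $P^\perp\mathbf AP^\perp$ is an orthogonal projector of rank $s$. With Gaussian probes, the equality case of Lemma 4.1 gives

$$
\mathrm{Var}[H_m^{++}(\mathbf A)]=\frac2s\cdot s=2=\frac{9}{2m^2}\mathrm{Tr}^2(\mathbf A).\qquad ∎
$$
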